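# Trapped Free Motions and the Need for Superlinear Damping in Fixed-time Robot Control with Workspace Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time controllers for robots with workspace constraints, such as the integral barrier design of Sun et al., use damping that is superlinear in the velocity. This paper studies when such damping is needed. We consider a fully actuated rigid robot in a box, a reference that keeps a margin from the walls, and external forces of at most linear growth in the velocity. The box is called non-trapping if every geodesic of the inertia matrix leaves it. In a non-trapping box, a model-free PD law with a barrier gain is safe and reaches any preset accuracy in any preset time, from every initial state. In such a box the model-based controller of Sun et al. also remains fixed-time stable without its superlinear velocity term, if its exponent satisfies $1<p<2$. For $p\ge2$ this fails even for a point mass. Conversely, if the workspace contains a hyperbolic closed geodesic in its interior, no continuous controller whose force away from the walls is $O(v\log v)$ in the current speed $v$ can even bound the speed in fixed time. For fixed walls we obtain an exact criterion: linear growth suffices for all inertia matrices in a $C^1$ neighbourhood of a given one if and only if the box is non-trapping. For serial arms in a box free of singularities, a model-based law of linear growth always attains the preset accuracy and time.

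## I. INTRODUCTION

A robot that shares its workspace with a person has to stay inside prescribed bounds, yield to contact, and recover quickly after a push. Admittance control provides the compliance by turning the measured force into a reference trajectory. An inner controller must then track this reference safely.

Integral barrier Lyapunov functions [2] enforce position bounds directly. Fixed-time stability [3] makes the recovery time independent of the initial state. Fixed-time designs with constraints include [4] and [5]. Sun et al. [1] combine the two techniques for collaborative robots with moving workspace bounds. Their controller contains the power $2p-1>1$ of the velocity error, and their simulation uses the fifth power. This term acts throughout the workspace, however far the robot is from a wall. Its growth can be avoided by gains that blow up at a deadline [6]. Funnel and prescribed-performance controllers [7], [8] also use singular gains, with time-varying envelopes on the errors.

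Without walls, superlinear growth cannot be avoided by a law with a time-uniform bound. A force bounded by $g(v)$ needs a time of order $\int^v d\rho/g(\rho)$ to remove a speed $v$. Abdel Aal et al. [9] develop lower bounds of this Osgood type for arbitrary closed loops. Bounds independent of the initial state for second-order equations with superlinear damping and restoring forces are proved in [10], [11]. These results do not settle the constrained problem. The bounds of [9] assume a growth estimate on the whole closed loop, whereas a barrier is singular at the walls.

The walls matter because a faster robot reaches them sooner. They can therefore supply the superlinear dissipation, provided that the robot cannot coast forever without meeting them. This condition is borrowed from the geometric control condition for damped waves [12], [13]. To our knowledge it has not been used in fixed-time control. The contributions are as follows.

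1. Compared with [1], in a non-trapping box practical fixed-time tracking needs no neural network, no model and no nonlinear function of the velocity (Theorem 1). For exact convergence, the superlinear velocity term of [1] can be deleted when $1<p<2$, and this range is sharp (Theorem 2). For serial arms in a non-singular box, linear growth suffices for practical fixed-time tracking even without the non-trapping condition (Theorem 3).
2. Compared with [9], we obtain an Osgood lower bound while leaving the force near the walls unrestricted. It holds for every continuous controller with slow growth in the current speed, as soon as the interior of the workspace contains a hyperbolic closed geodesic (Theorem 4). For fixed walls, and allowing $C^1$-small changes of the inertia, the upper and lower bounds meet in a necessary and sufficient condition (Theorem 5).

Section II gives the model, the definitions and two lemmas. Section III contains the controllers and the lower bound. Section IV works out examples, and Section V concludes.

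## II. PROBLEM FORMULATIONS AND PRELIMINARIES

### A. Robot Dynamic Model

On the closed box $Q=\prod_{i=1}^n[-\bar h_i,\bar h_i]$, the Cartesian dynamics are

$$M(x)\ddot x+C(x,\dot x)\dot x=u+d(t,x,\dot x),\tag{1}$$

where $d$ collects gravity, friction and the human force.

*Property 1*: $M$ is smooth, symmetric and positive definite near $Q$.

Write $\langle v,w\rangle=v^TM(x)w$ and $\|v\|^2=\langle v,v\rangle$. The Euclidean norm is $|\cdot|$. We take the Christoffel form $C(x,v)w=M(x)\Gamma(x)(v,w)$ and put $D_tw=\dot w+\Gamma(x)(\dot x,w)$. Then (1) reads $MD_t\dot x=u+d$. The skew-symmetry of $\dot M-2C$ takes the following form.

*Property 2*: $\frac{d}{dt}\langle v,w\rangle=\langle D_tv,w\rangle+\langle v,D_tw\rangle$.

The workspace is $\Omega(t)=\{x:|x_i|<h_i(t)\text{ for all }i\}$. The reference $x_r(t)$ may come from an admittance filter.

*Assumption 1*: The functions $h_i$ and $x_r$ are $C^2$ with bounded first and second derivatives, and $|x_{r,i}|+\ell_0\le h_i\le\bar h_i$ for some $\ell_0>0$. The force $d$ is continuous and $|d|\le\bar d(1+|\dot x|)$.

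This assumption holds throughout. We use

$$z=x-x_r,\qquad \ell_i=h_i-|x_i|,\qquad b_i=\frac{h_i^2}{h_i^2-x_i^2},\qquad B=\sum_ib_i .$$

Note that $b_i\ge1$ and $\ell_0/(2\ell_i)\le b_i\le\bar h_i/\ell_i$. We write $\lceil y\rfloor^a=\operatorname{sgn}(y)|y|^a$, componentwise for vectors. Positive constants $c$ and $K$ may change from line to line. They never depend on the initial state or the initial time.

### B. Free Motions

A *free motion* is a solution of $D_t\dot x=0$ with $\|\dot x\|=1$, that is, a unit-speed geodesic of $M$. The box $Q$ is *trapping* if some free motion stays in $Q$ for all $t\ge0$. Otherwise it is *non-trapping*.

A closed free motion is *hyperbolic* if its linearized return map on unit-speed states has no eigenvalue of modulus one. Equivalently, its normal Jacobi equation $\ddot\xi=-\mathcal R(t)\xi$ has no nonzero solution that is bounded on $\mathbb R$.

### C. Controllers and Their Growth

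A controller causally maps a continuous record of position and velocity to a force $u$. It is *admissible* if, on each finite time interval, this map is continuous from the uniform norm to $L^1$. This includes continuous static feedback, and it allows time dependence, delays and internal states.

A controller has *growth $g$* if for every $\ell>0$ there is $K_\ell$ such that

$$|u(t)|\le K_\ell\, g(\|\dot x(t)\|)\quad\text{whenever }\min_i\ell_i(t)\ge\ell .\tag{2}$$

Nothing is required of $K_\ell$ as $\ell\to0$. The bound uses the current speed and is uniform in time. It thus excludes gains tuned to the initial speed and gains that blow up at a deadline.

A continuous nondecreasing function $g$ is *slow* if

$$g(v)\ge1+v,\qquad g(v)=o(v^2),\qquad\int^\infty\frac{dv}{g(v)}=\infty .$$

Examples are linear growth, $g=1+v$, and $g=(1+v)\log(e+v)$.

### D. Problem Formulation

Solutions start at any time $t_0$, from any point of $\Omega(t_0)$, with any velocity. We say that a controller

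- is *safe* if every solution exists and stays in $\Omega(t)$ for all $t\ge t_0$;
- *meets $(T,\varepsilon)$* if it is safe and $|z|+|\dot z|\le\varepsilon$ for all $t\ge t_0+T$;
- is *fixed-time bounded* if there are $T,R$ such that $\|\dot x(t)\|\le R$ for all solutions and all $t\ge t_0+T$.

The last property follows from exact or practical fixed-time tracking. The problem is to find the growth that it requires. Two lemmas are needed.

***Lemma 1***: Let $Q$ be non-trapping for $M$. There are $L,\eta>0$ and a $C^1$ neighbourhood $\mathcal U$ of $M$ such that the following holds for every inertia matrix in $\mathcal U$. If $(x,w)$ is absolutely continuous on $[t,t+L/v]$, with $x\in Q$ and $v=\|w(t)\|>0$, then

$$\int_t^{t+L/v}\Big(|\dot x-w|+\frac{|D_tw|}{v}\Big)\,d\tau\ \ge\ \eta .\tag{3}$$

***Proof***: Rescaling time and $w$ reduces the claim to $v=1$. If it fails, there are $M_j\to M$ in $C^1(Q)$ and pairs $(x_j,w_j)$ on $[0,j]$ for which the integral is below $1/j$. By Property 2, the $M_j$-norm of $w_j$ tends to $1$ uniformly.

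Hence the pairs solve $\dot x=w$, $\dot w=-\Gamma(x)(w,w)$ up to errors that tend to zero in $L^1$ on bounded intervals. Subtract the primitives of these errors and apply the Arzelà–Ascoli theorem. A subsequence converges to a free motion in $Q$ on $[0,\infty)$, which is a contradiction. ∎

The next lemma is a closing lemma. Closing geodesics by a $C^1$-small conformal change is due to Rifford [14]. We give a proof because the closed geodesic must also be hyperbolic and lie inside the box.

***Lemma 2***: If $Q$ is trapping for $M$, then every $C^1$ neighbourhood of $M$ contains a smooth inertia matrix with a hyperbolic closed free motion in the interior of $Q$.

***Proof***: Trapping forces $n\ge2$. Replace $M(x)$ by $M(\lambda x)$ with $\lambda>1$ close to $1$. Then a free motion $\sigma$ stays in a smaller concentric box. Fix $\epsilon>0$. The constants in $O(\epsilon)$ below depend only on $M$.

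*Step 1: a closed curve with small curvature.* By compactness, there are times with $t_2\ge t_1+2$ at which the states $(\sigma,\dot\sigma)$ are arbitrarily close. Then $\sigma(t_1+\cdot)$ and $\sigma(t_2+\cdot)$ are $C^2$-close on $[0,1]$. Interpolate from the second to the first with a fixed smooth cutoff, and then follow $\sigma$ up to time $t_2$. This gives a smooth closed curve $\Sigma$ in the interior of $Q$, with speed near $1$ and covariant acceleration $O(\epsilon)$.

By general position [15], a $C^2$-small perturbation makes $\Sigma$ embedded if $n\ge3$. If $n=2$, it leaves finitely many transversal double points.

*Step 2: straightening at double points.* Let $\chi$ be an even smooth cutoff, equal to $1$ near $0$ and supported in $(-1,1)$. At each parameter $t_*$ of a double point, let $\sigma_*$ be the geodesic with the same position and velocity as $\Sigma$. Add

$$\chi\big((t-t_*)/\delta\big)\,\big(\sigma_*(t)-\Sigma(t)\big)$$

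to $\Sigma$. For small $\delta$ we have $|\ddot\sigma_*-\ddot\Sigma|=O(\epsilon)$ on the support. The correction is therefore $O(\epsilon)$ in $C^2$ and $O(\epsilon\delta)$ in $C^1$. By transversality the double points are unchanged.

Reparametrize $\Sigma$ by arclength. Its curvature vector $\mathbf k=D_t\dot\Sigma$ is $O(\epsilon)$ and vanishes near the double points.

*Step 3: a conformal change.* Let $\omega(t)\in[0,1]$ be smooth and periodic, and vanish near the double points. For $\Lambda\ge0$, a new small $\delta$, and vectors $\nu$ normal to $\Sigma$, put

$$\psi(\exp_{\Sigma(t)}\nu)=\chi(\|\nu\|/\delta)\Big(\langle\mathbf k(t),\nu\rangle+\tfrac12\Lambda\omega(t)\|\nu\|^2\Big).$$

For small $\delta$, the tubes over the supports of $\mathbf k$ and $\omega$ are embedded and meet no other part of $\Sigma$. So $\psi$ extends smoothly by zero. For fixed $\Lambda$ and $\omega$, we have $\limsup_{\delta\to0}\|\psi\|_{C^1}=O(\epsilon)$.

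Along $\Sigma$ we have $\psi=0$ and $\operatorname{grad}\psi=\mathbf k$. The connection of $e^{2\psi}M$ satisfies

$$\tilde\nabla_YY=\nabla_YY+2\,d\psi(Y)Y-\|Y\|^2\operatorname{grad}\psi$$

(see [16]). Hence $\Sigma$ is a free motion of $e^{2\psi}M$.

*Step 4: hyperbolicity.* Let $\mathcal R(t)$ be the Jacobi operator along $\Sigma$ for $\Lambda=0$. It does not depend on $\delta$ or $\omega$. The quadratic term of $\psi$ vanishes to first order along $\Sigma$, and its normal Hessian is $\Lambda\omega I$. By the conformal change formula for curvature [16], the Jacobi equation becomes

$$\ddot\xi=(\Lambda\omega(t)I-\mathcal R(t))\xi .$$

Choose $\Lambda\ge1+\sup\|\mathcal R\|$. With $\omega\equiv1$, this equation gives $\frac{d^2}{dt^2}|\xi|^2\ge2|\xi|^2$, so it has no nonzero bounded solution.

The monodromy matrix depends continuously on $\omega\in L^1$. It is therefore still hyperbolic if $\omega=1$ outside sufficiently short intervals. Fix such an $\omega$, and then take $\delta$ small. Since $\epsilon$ was arbitrary, the lemma follows. ∎

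## III. CONTROL DESIGN AND STABILITY ANALYSIS

We first give three controllers without superlinear velocity terms. We then prove the lower bound and combine the results.

### A. Model-free Control

Fix $\kappa>0$ with

$$\kappa\ell_0/2\ \ge\ \max_i\sup_t\big(|\dot h_i|+|\dot x_{r,i}|\big).\tag{4}$$

Put $s=\dot z+\kappa z$ and $\alpha_0=\dot x_r-\kappa z$. Then $\dot x=s+\alpha_0$, and $\alpha_0$ is bounded. Consider the PD law

$$u=-\gamma B(t,x)\,(\dot z+\kappa z),\qquad\gamma>0.\tag{5}$$

It is affine in the velocity and uses no model.

***Theorem 1***: The law (5) is safe. If $Q$ is non-trapping, then

$$|\dot x(t)|\le K\Big(1+\frac1{t-t_0}\Big)\qquad(t>t_0),\tag{6}$$

with $K$ independent of $\gamma$. In that case, for all $T,\varepsilon>0$ there are gains $\kappa,\gamma$ for which (5) meets $(T,\varepsilon)$. The same constant and gains serve all inertia matrices in a $C^1$ neighbourhood of $M$.

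***Proof***: The constants below are independent of $\gamma$ and uniform on a small neighbourhood $\mathcal U$ from Lemma 1. The closed loop is

$$MD_ts=-\gamma Bs+d-MD_t\alpha_0,\qquad D_t\alpha_0=\ddot x_r-\kappa\dot z+\Gamma(\dot x,\alpha_0).$$

Put $\rho=\|s\|$. Then, almost everywhere,

$$|D_ts|\le K(\gamma B\rho+1+\rho),\qquad\dot\rho\le-c\gamma B\rho+K(1+\rho).\tag{7}$$

*Safety.* On a bounded interval of existence, (7) bounds both $\rho$ and $\int B\rho\,dt$. If $\ell_i\le\ell_0/2$, then $\operatorname{sgn}(x_i)z_i\ge\ell_0/2$. By (4),

$$\dot\ell_i=\dot h_i-\operatorname{sgn}(x_i)(s_i+\dot x_{r,i}-\kappa z_i)\ge-|s_i|.$$

Thus $\frac{d}{dt}\log(1/\ell_i)\le KB\rho$ in this region. The clearances stay bounded away from zero, so the solution continues.

*Speed bound.* Let $v=\rho(t)\ge R$, where $R$ is a large constant. By (7), $1+\rho\le2v$ on the window $[t,t+L/v]$. Let $I$ be the integral of $\gamma B\rho$ over this window. Lemma 1 with $w=s$ gives

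$$\eta\le K(1+I)/v .$$

For large $R$ this yields $I\ge cv$. Integrating (7) and enlarging $R$, we obtain

$$\rho(t+L/v)\le v-cI+K\le\vartheta v$$

with a constant $\vartheta\in(0,1)$.

Starting at $t_0$, place such windows end to end for as long as their initial speeds $v_0,v_1,\dots$ are at least $R$. If $t$ lies in window $j$, then

$$t-t_0\le\sum_{l\le j}\frac L{v_l}\le\frac{L}{(1-\vartheta)v_j},\qquad\rho(t)\le2v_j .$$

Once $\rho$ has fallen below $R$, it never exceeds $2R$. Indeed, a window that starts at $\rho=R$ stays below $2R$ and ends below $R$. Therefore

$$\rho(t)\le\max\Big\{2R,\ \frac{2L}{(1-\vartheta)(t-t_0)}\Big\},$$

which proves (6).

*Tracking.* Choose $\kappa$ satisfying (4) and $(1+\kappa)e^{-\kappa T/2}\operatorname{diam}Q\le\varepsilon/2$. For large $\gamma$, (7) gives $\dot\rho\le-c\gamma\rho+K$. Applying the speed bound at time $t_0+T/4$, we find

$$\rho(t)\le K(1+1/T)e^{-c\gamma T/4}+K/\gamma\qquad(t\ge t_0+T/2).$$

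The right side tends to zero as $\gamma\to\infty$. Since $\dot z=-\kappa z+s$, the specification $(T,\varepsilon)$ follows. ∎

### B. Model-based Integral Barrier Control

The design of [1] uses the barrier function

$$V_1=\sum_i\int_{x_{r,i}}^{x_i}\frac{(y-x_{r,i})h_i^2}{h_i^2-y^2}\,dy,\qquad N_i:=\frac{\partial V_1}{\partial x_i}=b_iz_i .$$

At fixed $x$ we have $\partial_tV_1=-\sum_iN_i\beta_i$, where, with $y=x_{r,i}+\tau z_i$,

$$\beta_i=\frac1{b_i}\int_0^1\Big(\frac{h_i^2\dot x_{r,i}}{h_i^2-y^2}+\frac{2h_i\dot h_i\,y^2\tau z_i}{(h_i^2-y^2)^2}\Big)d\tau .$$

Since $h_i-|y|\ge(1-\tau)\ell_0+\tau\ell_i$, the integral is $O(1/\ell_i)$. Hence $\beta_i$ is bounded.

Take $p>1$, $\frac12<a<1$, positive gains $\kappa,\theta_1,\theta_2,k_1,k_3$, and $k_2\ge0$. Condition (4) is not needed here. Define

$$\alpha_i=\beta_i-\kappa z_i-\theta_1b_i^{p-1}\lceil z_i\rfloor^{2p-1}-\theta_2b_i^{a-1}\lceil z_i\rfloor^{2a-1},\qquad w=\dot x-\alpha,$$

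$$u=-d+MD_t\alpha-N-k_1w-k_2\lceil w\rfloor^{2p-1}-k_3\lceil w\rfloor^{2a-1}.\tag{8}$$

This is the controller of [1, (31), (37)], written so that the Lyapunov identity [1, (32)] holds. That identity requires the exponents $p-1$ and $a-1$ on $b_i$, where [1, (31)] prints $p_c+1$ and $q_c+1$.

The analysis in [1] requires $k_2>0$. We set $k_2=0$. As in [1], closed-loop solutions are those of the error system, which now reads

$$\dot x=w+\alpha,\qquad MD_tw=-N-k_1w-k_3\lceil w\rfloor^{2a-1}.\tag{9}$$

***Theorem 2***: Let $k_2=0$.

(i) If $Q$ is non-trapping and $1<p<2$, then (8) is safe and fixed-time stable. In particular, there is $T$ such that every solution has $z(t)=0$ for all $t\ge t_0+T$.

(ii) If $p\ge2$, then for a unit mass with $n=1$, $h_1=1$ and $x_r=0$, the settling time is at least $c\log v$ for some solutions with arbitrarily large initial speed $v$. This holds for every choice of gains.

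***Proof***: (i) Put $P_i=b_iz_i^2$ and $V=V_1+\frac12\|w\|^2$. By (9) and Property 2,

$$-\dot V=\mathcal D:=\sum_i\big(\kappa P_i+\theta_1P_i^p+\theta_2P_i^a+k_3|w_i|^{2a}\big)+k_1|w|^2 .$$

The integrand of $V_1$ is increasing in $y$, so $V_1\le\sum_iP_i$, as in [2]. Hence

$$\mathcal D\ge cV^a,\qquad\mathcal D\ge cV_1^p .\tag{10}$$

Also, $V_1\to\infty$ as any $\ell_i\to0$, uniformly in time. This proves safety. Near zero, $V$ is comparable to $|z|^2+|w|^2$, which gives Lyapunov stability.

It remains to control large values of $V$. Let $P=\max_iP_i$. Considering $|z_i|\le\ell_0/2$ and $|z_i|>\ell_0/2$ separately gives $b_i\le K(1+P)$. Therefore

$$|\alpha|\le K(1+P^{p-1}),\qquad|D_tw|\le K(1+P+\sqrt V).\tag{11}$$

Consider the time interval on which $E/2\le V\le E$, where $E$ is large. Take a window of length $2L\sqrt{2/E}$ in this interval, and let $\bar{\mathcal D}$ be the mean of $\mathcal D$ over it.

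If $V_1\ge E/4$ throughout the first half of the window, then $\bar{\mathcal D}\ge cE^p$ by (10).

Otherwise $\|w\|\ge\sqrt{E/2}$ at some time in the first half. Lemma 1 then applies to a subinterval of the window. By Hölder's inequality, the mean of $P^r$ is at most $(\bar{\mathcal D}/\theta_1)^{r/p}$ for $0<r\le p$. So (3) and (11) give

$$\eta\le KE^{-1/2}\big(1+\bar{\mathcal D}^{(p-1)/p}\big)+KE^{-1}\bar{\mathcal D}^{1/p}.$$

In both cases, for all $E$ above a constant $E_0$,

$$\bar{\mathcal D}\ge cE^\mu,\qquad\mu=\min\Big\{p,\ \frac p{2p-2}\Big\}.$$

For $1<p<2$ we have $1<\mu\le3/2$. Dividing the interval into windows, we see that its length is at most

$$KE^{1-\mu}+2L\sqrt{2/E}\le KE^{1-\mu}.$$

These lengths are summable over $E=2^jE_0$. Thus $V\le E_0$ after a fixed time. The first inequality in (10) then gives $V=0$ after a further fixed time.

(ii) Put $A(x)=-\alpha(x)$. As $x\to1$, both $A$ and $A'$ tend to $+\infty$, and $A$ is bounded above away from $x=1$. Because $p\ge2$, we have $N\le K(1+\max\{A,0\})$.

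Hence $\dot w\ge-Kw$ whenever $A\le2w$ and $w\ge R\ge1$, with $K$ independent of $R$. On the boundary $A=2w\ge2R$,

$$\frac d{dt}(A-2w)=A'(w-A)-2\dot w\le(2K-A')w<0,$$

provided that $R$ is large. So the inequality $A\le2w$ persists while $w\ge R$. A solution starting at $x=1/2$ with large speed $v$ has $w(t_0)\ge v$. It cannot reach $w=R$ before a time $K^{-1}\log(v/R)$ has passed. ∎

***Remark 1***: As in [1], $\dot\alpha$ can be unbounded where $z_i=0$. The force (8) is nevertheless locally integrable along (9).

To see this, let $\zeta=\lceil z_i\rfloor^{2a-1}$. Where $z_i\ne0$, (9) gives $\dot\zeta=\varpi(t)(f(t)-\zeta)$, with $\varpi>0$ and a function $f$ that is $C^1$ for all $t\ge t_0$. Hence $\frac d{dt}|f-\zeta|\le|\dot f|-|\dot\zeta|$. Between consecutive zeros of $z_i$ this gives $\int|\dot\zeta|\le2\int|\dot f|$. Summing over these intervals shows that $\zeta$, and hence $\alpha$, is locally absolutely continuous.

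### C. Serial Arms

Consider a serial arm with a fixed base. Suppose that its Jacobian is non-singular on $Q$, and that the joint coordinates $q(x)\in\mathbb R^n$ form a smooth branch of the inverse kinematics there.

The first joint moves the whole arm rigidly, so the joint-space inertia $H(q)$ does not depend on $q_1$. Thus $X=\partial/\partial q_1$ is a Killing field. With $\phi=q_1(x)$ we have

$$\langle\nabla_vX,v\rangle=0\ \text{ for all }v,\qquad d\phi(X)=1.\tag{12}$$

Let $Z=\operatorname{grad}\phi=M^{-1}(\partial\phi/\partial x)^T$. With $s$ and $\alpha_0$ as in Section III-A, consider

$$u=-d+MD_t\alpha_0-\gamma BMs+\lambda\|s\|MZ .\tag{13}$$

The last term acts on the first joint alone. This law is admissible and has linear growth.

***Theorem 3***: (i) For a two-joint serial arm as above, $Q$ is non-trapping.

(ii) Suppose that smooth $X$ and $\phi$ satisfy (12) on $Q$, as they do for every serial arm as above. Then for all $T,\varepsilon>0$ there are gains for which (13) meets $(T,\varepsilon)$, whether or not $Q$ is trapping.

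***Proof***: (i) Put $\tilde q=q_1+\int(H_{12}/H_{11})\,dq_2$. Then

$$\|\dot x\|^2=H_{11}(q_2)\,\dot{\tilde q}^{\,2}+\frac{\det H}{H_{11}}(q_2)\,\dot q_2^2 .\tag{14}$$

Along a free motion in $Q$, the momentum $H_{11}\dot{\tilde q}$ is constant. If it is nonzero, $|\dot{\tilde q}|$ is bounded away from zero. If it is zero, $|\dot q_2|$ is bounded away from zero. Both coordinates are bounded on $Q$, so the motion must leave.

(ii) Choose $\kappa$ as in the tracking step of Theorem 1. Let $\gamma=\lambda\max\|Z\|+\gamma_1$ with $\gamma_1>0$. Put $\rho=\|s\|$ and, while $\rho>0$, $e=s/\rho$. The closed loop gives

$$\dot\rho=(-\gamma B+\lambda\langle Z,e\rangle)\rho\le-\gamma_1B\rho,\qquad D_te=\lambda(Z-\langle Z,e\rangle e).$$

Safety follows as in Theorem 1. Let $m=\langle X,e\rangle$. Using $\dot x=\rho e+\alpha_0$ and (12),

$$\dot m=\lambda-\lambda m\langle Z,e\rangle+\langle\nabla_{\alpha_0}X,e\rangle,\qquad\dot\phi=\rho\langle Z,e\rangle+d\phi(\alpha_0).$$

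Put $A_0=\max|\phi|\max\|X\|$ and

$$W=m+\frac\lambda\rho(\phi m+A_0).$$

The bracket is nonnegative and $1/\rho$ is increasing. In $\dot W$, the two terms $\pm\lambda m\langle Z,e\rangle$ cancel. Since $|\dot m|\le K(1+\lambda)$, we obtain

$$\dot W\ge\lambda-K_0-K_0\lambda(1+\lambda)/\rho,$$

where $K_0$ is independent of $\lambda$ and $\gamma$.

Take $\lambda\ge4K_0$ and $R=4K_0(1+\lambda)+\lambda$. While $\rho\ge R$, we have $\dot W\ge\lambda/2$ and $|W|\le\max\|X\|+2A_0$. Hence $\rho\le R$ after a time of at most $4(\max\|X\|+2A_0)/\lambda$.

Choose $\lambda$ so that this time is at most $T/4$. Then $\rho\le Re^{-\gamma_1T/4}$ for $t\ge t_0+T/2$. Taking $\gamma_1$ large completes the proof as in Theorem 1. ∎

### D. Lower Bound

A controller might try to steer a fast robot into a wall and brake there. The next theorem shows that a hyperbolic free motion defeats this strategy for some initial states. The proof uses the classical fixed-point construction of bounded solutions under an exponential dichotomy [17].

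***Theorem 4***: Suppose that a hyperbolic closed free motion lies in $\Omega(t)$, with clearance bounded away from zero for all $t$. Let an admissible controller have slow growth $g$. Then there are $c,R_0>0$ with the following property. For all $v>R\ge R_0$, some closed-loop solution with initial speed $v$ keeps its speed above $R$ for a time

$$T=c\int_R^v\frac{d\rho}{g(\rho)} .\tag{15}$$

In particular, the controller is not fixed-time bounded.

***Proof***: Take $t_0=0$. Write $\dot x=\rho e$ with $\|e\|=1$, and put $f=M^{-1}(u+d)$. Then (1) becomes

$$\dot x=\rho e,\qquad D_te=\frac{f-\langle e,f\rangle e}{\rho},\qquad\dot\rho=\langle e,f\rangle .$$

By Floquet theory [18], there are coordinates $(\varphi,y)\in\mathbb R\times\mathbb R^{2n-2}$ for the unit-speed states $(x,e)$ near the closed orbit. They are periodic in $\varphi$, and the orbit is $y=0$. In these coordinates free motions satisfy

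$$\dot\varphi=1+O(|y|),\qquad\dot y=Ay+O(|y|^2),$$

where $A$ is a constant matrix with no imaginary eigenvalue. The forced system therefore takes the form

$$\dot\varphi=F_0,\qquad\dot y=\rho(Ay+F_1),\qquad\dot\rho=F_2 .\tag{16}$$

The $F_j$ are smooth in $(\varphi,y,\rho)$ and affine in $f$. For $|y|\le r_0$ with $r_0$ small, (2) and Assumption 1 give $|f|\le Kg(\rho)$. Hence

$$|F_1|\le K_1\big(|y|^2+g(\rho)/\rho^2\big),\qquad|F_2|\le K_1g(\rho).\tag{17}$$

Let $\Pi_-$ and $\Pi_+$ be the stable and unstable projections of $A$. Put $G(\tau)=e^{A\tau}\Pi_-$ for $\tau>0$ and $G(\tau)=-e^{A\tau}\Pi_+$ for $\tau<0$. Then $K_2=\int_{\mathbb R}|G|$ is finite.

Choose $r\le r_0$ with $K_1K_2r\le\frac12$. Choose $R_0\ge1$ such that $K_1K_2\,g(\rho)/\rho^2\le r/2$ for all $\rho\ge R_0$. Set $c=1/(2K_1)$ in (15). Since $g$ is slow, there is $\bar v>v$ with $\int_v^{\bar v}d\rho/g>K_1T$.

Let $\mathcal S$ be the closed convex set of continuous paths $(\varphi,y,\rho)$ on $[0,T]$ with $|y|\le r$ and $R\le\rho\le\bar v$. Each path defines a record $(x,\rho e)$. Apply the controller to this record and evaluate $F_0,F_1,F_2$. With $\varsigma(t)=\int_0^t\rho$, define

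$$\hat\varphi(t)=\int_0^tF_0,\qquad\hat y(t)=\int_0^TG\big(\varsigma(t)-\varsigma(\tau)\big)F_1(\tau)\rho(\tau)\,d\tau,$$

$$\hat\rho(t)=\min\Big\{\bar v,\ \max\Big\{R,\ v+\int_0^tF_2\Big\}\Big\}.$$

Changing the variable to $\varsigma$ and using (17) gives $|\hat y|\le K_2\sup|F_1|\le r$. So the map sends $\mathcal S$ into itself. It is continuous because the controller is admissible.

Moreover, $\dot{\hat y}=\rho(A\hat y+F_1)$. The image of the map is therefore uniformly bounded and uniformly Lipschitz. Schauder's theorem gives a fixed point.

Until this fixed point first reaches $R$ or $\bar v$, it satisfies $|\dot\rho|\le K_1g(\rho)$. Reaching $R$ would take a time of at least $2T$, and reaching $\bar v$ would take more than $T$. So the truncation is never active. The fixed point solves (16), and hence (1), with $\rho(0)=v$ and $\rho>R$ on $[0,T]$.

Finally, (15) tends to infinity with $v$ for every $R\ge R_0$. ∎

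***Remark 2***: The divergence condition is sharp. Let $g\ge1+v$ be continuous and nondecreasing, with $\int^\infty dv/g<\infty$. Then $g(v)/v\to\infty$. Add $-g(\epsilon_0|s|)\,s/(1+|s|)$ to (5), where $\epsilon_0>0$ is small enough that $\epsilon_0|s|\le\max\{1,\|\dot x\|\}$.

The new law has growth $g$ and is still safe. For large $\rho$ it gives $\dot\rho\le-c\,g(c\rho)$, so it is fixed-time bounded for every $M$. Thus growth $v\log^2v$ always suffices, whereas $v\log v$ fails under the hypothesis of Theorem 4.

***Remark 3***: The proof of Theorem 4 uses only a neighbourhood of the closed motion. It applies equally in joint coordinates, with the torque as input.

It also covers measurable static laws with Filippov solutions, such as sliding mode laws. Mollify the law in $(x,\dot x)$ and apply the theorem with the slow function $g(2v+1)$. The resulting solutions are uniformly Lipschitz, and any uniform limit is a Filippov solution [19] with speed at least $R$.

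### E. The Exact Criterion

***Theorem 5***: Let the walls be fixed, $h_i\equiv\bar h_i$. The following statements are equivalent.

(a) $Q$ is non-trapping for $M$.

(b) There is a $C^1$ neighbourhood of $M$ such that, for all $T,\varepsilon>0$, a single law of the form (5) meets $(T,\varepsilon)$ for every inertia matrix in it.

(c) There is a $C^1$ neighbourhood of $M$ in which every inertia matrix has a fixed-time bounded admissible controller of slow growth. The controller and its growth may depend on that matrix.

***Proof***: Theorem 1 gives (a)⇒(b). The law (5) is admissible and has linear growth, so (b)⇒(c). If (a) fails, Lemma 2 gives inertia matrices arbitrarily close to $M$ with a hyperbolic closed free motion inside the workspace. By Theorem 4, (c) fails. ∎

## IV. EXAMPLES

### A. Non-trapping Workspaces

Along a free motion,

$$\frac{d^2}{dt^2}\,\tfrac12|x|^2=|\dot x|^2-x^T\Gamma(x)(\dot x,\dot x).$$

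Hence $Q$ is non-trapping if $x^T\Gamma(x)(v,v)<|v|^2$ for all $x\in Q$ and $v\ne0$. This holds for every sufficiently small box about a non-singular configuration, for any number of joints. For two-joint serial arms, Theorem 3(i) removes the size restriction.

The size of the box can matter. The matrix $M_*(x)=(1+|x|^2)^{-2}I_2$ is a round sphere in stereographic coordinates. Its free motions trace the lines through the origin and the circles with centre $x_0$ and radius $\sqrt{1+|x_0|^2}$. So $[-h,h]^2$ is non-trapping exactly when $h<1$, and this is the threshold in Theorem 5.

The neighbourhood in statement (c) cannot be omitted. The matrix $\operatorname{diag}(1,M_*(x_2,x_3))$ is trapping on $[-2,2]^3$. It nevertheless satisfies (12) with $X=\partial/\partial x_1$ and $\phi=x_1$, so Theorem 3(ii) applies to it.

### B. Arms That Need Superlinear Damping

For a two-joint arm with a revolute base, (14) shows that steady rotation at a critical point of $H_{11}(q_2)$ is a closed free motion. Its Jacobi equation is

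$$\ddot\xi=\frac{H_{11}''}{2\det H}\,\xi .$$

The motion is therefore hyperbolic at every nondegenerate minimum of $H_{11}$.

For the two-link arm simulated in [1],

$$H_{11}=m_2l_2^2+2m_2l_1l_2\cos q_2+(m_1+m_2)l_1^2 .$$

At $q_2=\pi$ we have $\det H=m_1m_2l_1^2l_2^2$, so $\ddot\xi=\xi/(m_1l_1l_2)$. Since $l_1=l_2$ in [1], the folded arm spins with its end-effector at the centre of the simulated box. This configuration is kinematically singular, so it is outside the standing assumption of [1], although it is inside that box.

By Remark 3, no admissible torque law of slow growth is fixed-time bounded over all joint states in that workspace. For the same arm in any box free of singularities, the PD law (5) suffices.

The closed motion need not be singular. Consider a polar arm with base inertia $I_0$ and a slider of mass $m_0$. Let $q_2$ be the signed distance from the axis to the centre of mass of the slider, and let the tip be at $q_2+l$, with $l>0$. Then $H=\operatorname{diag}(I_0+m_0q_2^2,\ m_0)$. Rotation at $q_2=0$ has a non-singular Jacobian and satisfies $\ddot\xi=\xi/I_0$. Theorem 4 thus applies to any workspace that contains this motion in its interior. This is consistent with Theorem 3, because $q_1$ is not single-valued around the base.

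## V. CONCLUSIONS

Whether a constrained robot needs superlinear damping for fixed-time convergence depends on its free motions. If all of them leave the box, the walls provide the required dissipation, and a model-free PD law with a barrier gain gives practical fixed-time tracking. If a hyperbolic closed one lies inside the workspace, no admissible controller of slow growth can bound the speed in fixed time. For fixed walls, and up to $C^1$-small changes of the inertia, these are the only two cases.

The results assume full actuation, exact state measurements and unlimited force near the walls. They concern the growth of the feedback away from the walls, and do not bound its peak value. It remains open to find the minimal growth for an individual trapping inertia matrix that has neither a hyperbolic closed free motion nor the symmetry (12), and to extend the exact criterion to moving walls.
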